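# On the Number of Qubits in Affine QUBO Formulations for the Max k-cut Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reduced one-hot and domain-wall encodings turn the max $k$-cut problem on $n$ vertices into a quadratic unconstrained binary optimization (QUBO) problem with $n(k-1)$ variables, although a solution fits in $n\lceil\log_2k\rceil$ bits. We ask whether any formulation does better if it gives the optimal value on all $n$-vertex graphs and its coefficients are affine in the adjacency matrix. The encoding, auxiliary variables, and penalties are otherwise arbitrary. First, we prove that $(1-o(1))n(k-1)$ variables are necessary when $k^3\log n=o(n)$. The range extends to $k=o(\sqrt n)$ if edge weights are allowed. In the same ranges, an affine QUBO whose minimum is zero on $k$-colorable graphs and positive otherwise needs $(1-o(1))n(k-2)$ variables. Further, in these ranges the optimal size at order $2r$ is $\Theta(rnk^{1/r})$, for $k\ge3$ and $1\le r\le\log_2k$. Finally, we show that one-hot encoding is far from optimal for large $k$: a randomized construction gives an exact affine QUBO formulation with $O(n^{5/3}\log^{1/3}n)$ variables for every $k\le n$.

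**Keywords:** quantum computing; max k-cut problem; graph coloring; QUBO formulation; lower bounds

## 1 Introduction

Quantum annealers and the standard quantum approximate optimization algorithm use at least one qubit per binary variable. The number of variables in a formulation therefore limits the instances that a device can accept.

In the max $k$-cut problem, we color the vertices of a graph with $k$ colors so that as many edges as possible join different colors. Let $V=[n]:=\{1,\dots,n\}$. For a coloring $c:V\to[k]$ and a pair $e\in\binom V2$, let $z_e(c)=1$ if the endpoints of $e$ have the same color, and $z_e(c)=0$ otherwise. We call the pair *uncut* or *cut*, respectively. For edge weights $w$, define

$$\mu_k(w):=\min_{c:V\to[k]}\ \sum_{e\in\binom V2}w_ez_e(c).$$

The maximum weight of a $k$-cut is $\sum_ew_e-\mu_k(w)$, so we work with $\mu_k$. We identify a graph on $V$ with its 0–1 weight vector.

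Fakhimi et al. (2021) studied two QUBO formulations of this problem. The first penalizes the assignment constraints of the binary quadratic optimization (BQO) model and has $nk$ variables. The second, R-QUBO, eliminates one color and has $n(k-1)$ variables. With $X_v:=\sum_{j<k}x_{vj}$ and penalties equal to the weighted degrees, it reads

$$\min_{x\in\{0,1\}^{n\times(k-1)}}\ \sum_{\{u,v\}}w_{uv}\left[\sum_{j<k}x_{uj}x_{vj}+(1-X_u)(1-X_v)+\binom{X_u}2+\binom{X_v}2\right].\tag{1}$$

If $X_u\ge2$, switching off a variable of $u$ increases no bracket. Hence the optimal value of (1) is $\mu_k(w)$.

How many more variables can be eliminated? A better formulation might encode many vertices jointly, or use auxiliary variables to run a computation. The following definition allows both.

**Definition 1.** An *affine model of order $D$ with $N$ variables* is a family

$$F_w(y)=p_0(y)+\sum_{e\in\binom V2}w_e\,p_e(y),\qquad y\in\{0,1\}^N,\tag{2}$$

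where $p_0$ and the $p_e$ are real polynomials of degree at most $D$ that depend only on $n$ and $k$.

- It is a *cut formulation* if $\min_yF_G(y)=\mu_k(G)$ for every simple graph $G$ on $V$.
- It is a *coloring formulation* if, for every such $G$, the value $\min_yF_G(y)$ is zero when $\mu_k(G)=0$ and positive otherwise.

A formulation is *weighted* if its defining property holds for all $w\in[0,1]^{\binom V2}$. It is a *QUBO* formulation if $D=2$.

Every cut formulation is a coloring formulation. No bound is placed on the coefficients, and no decoding rule is required. With sufficiently large penalties, the one-hot and domain-wall models are weighted cut formulations.

Some restriction on the dependence on $G$ is needed. Otherwise the constant $\mu_k(G)$ would be a formulation with no variables, and it would be computable in polynomial time if P = NP.

**Our contributions.** Our sharp bounds hold as $n\to\infty$, with $k=k(n)$, in either of two regimes:

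- **(A)** $k^3\log n=o(n)$;
- **(B)** $k=o(\sqrt n)$ and the formulations are weighted.

In Section 3, we prove that in these regimes every QUBO cut formulation has at least $(1-o(1))n(k-1)$ variables. Thus R-QUBO is optimal, including its leading constant. Every QUBO coloring formulation has at least $(1-o(1))n(k-2)$ variables (Theorem 1). For all $3\le k\le n/2$, weighted QUBO formulations need $\Omega(n\min\{k,\sqrt n\})$ variables (Theorem 2). In regimes (A) and (B), we also determine, up to absolute constants, the least size at each even order up to $2\log_2k$, for $k\ge3$ (Theorem 3).

In Section 4, we give a randomized construction of a QUBO cut formulation with $O(n^{5/3}\log^{1/3}n)$ variables for every $k\le n$ (Theorem 4). It accepts weights of both signs, so it also covers clique partitioning. The exponent $5/3$ is optimal among formulations that keep the shape of the BQO objective (Theorem 5). For general weighted QUBO formulations, the exponent for the worst $k$ remains undetermined between $3/2$ and $5/3$.

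## 2 Background

The BQO model is due to Carlson and Nemhauser (1966). Lucas (2014) gave the one-hot QUBO for graph coloring. Fakhimi et al. (2021) and Harkness et al. (2025) studied the penalties needed by the one-hot and reduced models of max $k$-cut. The domain-wall encoding of Chancellor (2019) also uses $k-1$ variables per vertex. Tabi et al. (2020) and Fuchs et al. (2021) used $\lceil\log_2k\rceil$ qubits per vertex with higher-order interactions. Glos et al. (2022) interpolated between unary and binary encodings for the traveling salesman problem.

On the side of lower bounds, the closest work is that of Berwald et al. (2023). By counting degrees of freedom, they showed that domain-wall encoding is optimal when arbitrary pairwise interactions must be represented. They noted that their count does not cover coloring interactions, and they considered a better encoding for coloring unlikely. Theorem 1 confirms this asymptotically for affine formulations in regimes (A) and (B). Theorem 4 shows that a better encoding exists for large $k$.

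If each vertex has its own block of bits, determined by its color, and each edge term involves only two blocks, then a matrix rank argument gives a lower bound. The difficulty in Definition 1 is that every bit may depend on the whole coloring and on the graph. In this generality, we know of no earlier bound beyond the roughly $n\log_2k$ bits needed to distinguish solutions. Anthony et al. (2017) proved strong lower bounds on auxiliary variables, but for generic pseudo-Boolean functions.

We borrow several techniques. Multiplying low-degree polynomials and comparing dimensions is the method of Radhakrishnan et al. (2000) for set membership; see also Raz (2010). Proving independence through leading terms is standard (Sturmfels, 1996). Our additions are a planar grid of test colorings that yields the sharp constant, and a way to recover the edge terms from optimal values on unweighted graphs.

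For the upper bound, sparse vectors have been written as quadratic functions of fewer variables in cryptography (Jain et al., 2021). Our random set system resembles probabilistic constructions of bounded-depth connectors (Dolev et al., 1983). Friedl et al. (2026) used sorting networks to obtain small QUBO penalties for permutations, and we use them for a similar purpose.

## 3 Lower Bounds for Affine Formulations

In Section 3.1, we construct colorings that cannot all be described by low-degree polynomials in few variables. In Section 3.2, we show that every formulation gives such a description, apart from a few errors. Sections 3.3 and 3.4 derive the bounds.

**Notations.** We write $\mathrm e$ for Euler's number and $\|\cdot\|$ for the Euclidean norm. A coloring need not be proper or use every color. We often identify a graph with its edge set.

### 3.1 A family of test colorings

Fix integers $q\ge1$ and $\beta\ge2$. Put $R:=\lceil2\sqrt q\rceil$ and $g:=\beta^2q$, and fix an integer $L\ge2R$. The number of points of $[R]^2$ with coprime coordinates is at least

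$$R^2\Big(1-\sum_{i\ge2}i^{-2}\Big)\ge R^2/4\ge q.$$

So we can choose pairwise nonparallel vectors $d_1,\dots,d_q\in[R]^2$.

For every $a\in[L]^2$, take a *left cell* $A_a$ and a *right cell* $B_a$. The cells are disjoint sets of $g$ vertices. Their union $U$ has $2gL^2$ vertices, and we assume $U\subseteq V$.

For every $a\in[L-R]^2$ and $j\in[q]$, a *link of direction $j$* joins $B_a$ to $A_{a+d_j}$. There are $\ell:=q(L-R)^2$ links, and a cell lies in at most one link of each direction. Let $T$ be the set of pairs with one endpoint in each cell of some link. Define

$$t:=\beta\ell,\qquad\text{so that}\qquad 2t=\frac{|U|}{\beta}\Big(1-\frac RL\Big)^2.\tag{3}$$

A *pattern* is a map $\sigma:U\to\{0,\dots,q\}$ obtained as follows. For each link, of direction $j$ say, give the value $j$ to exactly $\beta$ vertices in each of its two cells. Give all remaining vertices the value $0$. Let $\Pi$ be the set of patterns.

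For $\sigma\in\Pi$, match the two sets of $\beta$ vertices chosen for each link in any fixed way. This gives a matching $M_\sigma\subseteq T$ with $t$ edges. It covers exactly the vertices with nonzero value.

**Lemma 1.** *We have $|\Pi|^{1/(2t)}\ge\mathrm e\,q(\beta-1)(\mathrm e\beta)^{-1/\beta}$.*

*Proof.* Choose the $2\ell$ sets of size $\beta$ one after another. At most $\beta q$ vertices of a cell are ever chosen, so each step has at least $(g-\beta q)^\beta/\beta!$ options. The claim follows from $g-\beta q=\beta q(\beta-1)$ and $\beta!\le\mathrm e\beta(\beta/\mathrm e)^\beta$. □

We use the construction in two ways. Let $c:U\to[k]$ and $x\in\mathbb R^T$.

- In the *support case*, $q\le k-2$. A pair $e\in T$ is an *error* of $x$ for $c$ if exactly one of $x_e$ and $z_e(c)$ is zero.
- In the *value case*, $q=k-1$. A pair $e\in T$ is an *error* if $x_e\ne z_e(c)$.

In the support case, a pattern $\sigma$ defines a coloring $c_\sigma$ of $U$. It equals $\sigma$ where $\sigma$ is nonzero. The other vertices receive color $q+1$ in left cells and color $q+2$ in right cells.

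**Lemma 2.** *In both cases, there are a set $\mathcal C$ of $|\Pi|$ colorings of $U$ and polynomials $h_\sigma$, $\sigma\in\Pi$, of degree $t$ on $\mathbb R^T$ with the following property. If $x^c$ has no error for $c$, for every $c\in\mathcal C$, then the matrix $(h_\sigma(x^c))_{\sigma\in\Pi,\,c\in\mathcal C}$ is nonsingular. In the support case, $\mathcal C=\{c_\sigma:\sigma\in\Pi\}$.*

*Proof.* Let $\omega_i:=d_i/\|d_i\|$. Define the cost of giving value $i\in[q]$ to vertex $u$ by

$$\gamma_u(i):=\begin{cases}-\langle a,\omega_i\rangle,&u\in A_a,\\ \phantom{-}\langle a,\omega_i\rangle,&u\in B_a.\end{cases}$$

If $\{u,v\}\in T$ belongs to a link of direction $j$, then

$$\gamma_u(i)+\gamma_v(i)=-\langle d_j,\omega_i\rangle\ge-\|d_j\|,\quad\text{with equality exactly when }i=j.\tag{4}$$

Here, we use the Cauchy–Schwarz inequality and the fact that the directions are nonparallel. The cost of a map on $U$ is the sum of its vertex costs.

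*Support case.* Choose $\Lambda>\max_{u,i}|\gamma_u(i)|$. In left cells, set $\gamma_u(q+1):=-\Lambda$ and $\gamma_u(q+2):=2\Lambda$. In right cells, exchange these two values.

We claim that $c_\sigma$ is the unique cheapest coloring $U\to[q+2]$ that leaves every edge of $M_\sigma$ uncut. This minimization separates over unmatched vertices and matching edges. An unmatched vertex has a unique cheapest color, namely the one of cost $-\Lambda$. A matching edge pays $\Lambda>0$ for either color $q+1$ or $q+2$. By (4), its unique cheapest color is the direction of its link. This proves the claim.

Set $h_\sigma(x):=\prod_{e\in M_\sigma}x_e$. The entry $h_\sigma(x^{c_\pi})$ is nonzero exactly when $c_\pi$ leaves all of $M_\sigma$ uncut. This holds for $\pi=\sigma$. For $\pi\ne\sigma$, it forces $c_\pi$ to cost strictly more than $c_\sigma$. After the patterns are ordered by this cost, the matrix is triangular with nonzero diagonal.

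*Value case.* Let $\phi_0\in\mathbb R^k$ be the all-ones vector, and let $\phi_1,\dots,\phi_q$ be an orthonormal basis of its orthogonal complement. Then

$$z_{uv}(c)-\frac1k=\sum_{i\in[q]}\phi_i(c(u))\,\phi_i(c(v)).$$

The functions $\Phi_\pi(c):=\prod_{u\in U}\phi_{\pi(u)}(c(u))$, for all maps $\pi:U\to\{0,\dots,q\}$, form a tensor product basis of the functions on $[k]^U$.

Set $h_\sigma(x):=\prod_{e\in M_\sigma}(x_e-1/k)$. Expanding the product shows that $h_\sigma(z(c))$ is the sum of $\Phi_\pi(c)$ over all maps $\pi$ that vanish on unmatched vertices and are constant and nonzero on each edge of $M_\sigma$. Put $\gamma_u(0):=0$. By (4), the unique cheapest of these maps is $\sigma$.

Consider a nontrivial linear combination of the functions $c\mapsto h_\sigma(z(c))$. Take a cheapest pattern $\sigma$ with a nonzero coefficient. Then $\Phi_\sigma$ occurs in no other term of the combination, so the combination is nonzero. Hence these $|\Pi|$ functions are linearly independent. We choose $\mathcal C$ so that their evaluation matrix is nonsingular. □

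**Proposition 1.** *Let $p_e$, $e\in T$, be polynomials of degree at most $D$ on $\{0,1\}^N$. Suppose that, for at least half of the colorings $c\in\mathcal C$, there is a point $y^c$ such that $(p_e(y^c))_{e\in T}$ has at most $s$ errors for $c$. Put $\xi:=(2n^{2s})^{-1/(2t)}$. Then*

$$\Bigg(\sum_{i\le Dt}\binom Ni\Bigg)^{1/(2t)}\ge\ \xi\,\mathrm e\,q(\beta-1)(\mathrm e\beta)^{-1/\beta}.\tag{5}$$

*In particular, if $D=2$, then*

$$N\ge q|U|\Big(1-\frac RL\Big)^2\left[\xi\Big(1-\frac1\beta\Big)(\mathrm e\beta)^{-1/\beta}-\frac1\beta\right].\tag{6}$$

*Proof.* For each such $c$, record its errors $e$ together with the bits $z_e(c)$. There are at most $(2|T|+1)^s\le n^{2s}$ possible records. So a set $\mathcal C'$ of at least $|\Pi|/(2n^{2s})$ colorings shares one record.

For each recorded pair $e$, replace $p_e$ by the recorded constant. Call the resulting vector of polynomials $p'$. For every $c\in\mathcal C'$, the vector $p'(y^c)$ has no error. By Lemma 2, applied with $x^c=z(c)$ for $c\notin\mathcal C'$, the matrix $(h_\sigma(p'(y^c)))_{\sigma\in\Pi,\,c\in\mathcal C'}$ has rank $|\mathcal C'|$.

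Each row of this matrix lists values of a polynomial of degree at most $Dt$ on $\{0,1\}^N$. These polynomials span a space of dimension $\sum_{i\le Dt}\binom Ni$. This dimension is therefore at least $|\mathcal C'|$, and Lemma 1 gives (5).

For $D=2$, we have

$$\sum_{i\le2t}\binom Ni\le\binom{N+2t}{2t}\le\Big(\frac{\mathrm e(N+2t)}{2t}\Big)^{2t}.$$

Thus $N\ge2t\,[\xi q(\beta-1)(\mathrm e\beta)^{-1/\beta}-1]$. Inequality (6) follows from (3) and $q\ge1$. □

### 3.2 Recovering colorings from optimal values

Definition 1 only constrains optimal values. We now show that it also constrains the individual terms $p_e$. The results of this subsection hold for every order $D$.

**Lemma 3.** *Consider a weighted coloring formulation and a coloring $c:V\to[k]$ that uses all colors. There is a point $y$ with $p_e(y)=0$ for every cut pair and $p_e(y)>0$ for every uncut pair.*

*Proof.* Give weight $1/2$ to cut pairs and weight $0$ to uncut pairs. Choose $y$ with $F_w(y)=0$. Changing the weight of a cut pair $e$ to $0$ or to $1$ must leave the value at $y$ nonnegative. Hence $p_e(y)=0$. Giving weight $1$ to an uncut pair $e$ creates a clique on $k+1$ vertices in the support of $w$. Hence $p_e(y)>0$. □

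This conclusion can fail if exactness is required only for unweighted graphs.

**Example 1.** Take a cut formulation, a pair $e$, and a new variable $y'$. Add the term $\Lambda(w_e+y'-2w_ey')$, with $\Lambda$ large. For $w_e\in\{0,1\}$, this term has minimum zero, so the result is still a cut formulation. However, $p_e$ is shifted by $\pm\Lambda$ and no longer vanishes anywhere.

In this example, one variable is spent to read one edge. The next two lemmas show that $N$ variables can spoil only $O(N)$ pairs. In both, we call the vertices outside $W$ *anchors*.

**Lemma 4.** *Consider a coloring formulation and a set $W\subseteq V$ with $|V\setminus W|=k$. For every $c:W\to[k]$, there is a point $y$ such that $p_e(y)>0$ for all uncut pairs in $W$, and $p_e(y)=0$ for all but at most $N$ cut pairs in $W$.*

*Proof.* Extend $c$ by giving the anchors distinct colors. Let $G_0$ consist of the cut pairs that contain an anchor, and let $H$ consist of the cut pairs in $W$. For every $S\subseteq H$, the graph $G_0\cup S$ is $k$-colorable. So some point $y$ satisfies $F_{G_0\cup S}(y)=0$ for a family $\mathcal S$ of at least $2^{|H|-N}$ sets $S$.

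Let $S\in\mathcal S$ and $e\in H$. Adding or deleting $e$ cannot make the value at $y$ negative. Therefore $p_e(y)>0$ forces $e\notin S$, and $p_e(y)<0$ forces $e\in S$. If $h$ pairs of $H$ have $p_e(y)\ne0$, then $|\mathcal S|\le2^{|H|-h}$. Hence $h\le N$.

Finally, add an uncut pair $e\subseteq W$ to $G_0\cup S$. Its endpoints form a clique with the $k-1$ anchors of the other colors. Thus $p_e(y)>0$. □

**Lemma 5.** *Fix $k$, and let $\alpha=\alpha(n)$ be an integer with $\alpha=\Omega(n)$ and $k\alpha\le n/2$. Consider a cut formulation and a set $W\subseteq V$ with $|V\setminus W|=k\alpha$. For large $n$ and every $c:W\to[k]$, there is a point $y$ with $p_e(y)=z_e(c)$ for all but $O(N+1)$ pairs in $W$.*

*Proof.* Extend $c$ by giving each color to $\alpha$ anchors. Let $G_0$ consist of the cut pairs that contain an anchor. Put $\Delta:=\alpha^2/n\le\alpha/2$.

First, we show that $c$ is optimal for $G_0\cup S$ whenever $S\subseteq\binom W2$ has maximum degree at most $\Delta$. Note that $c$ leaves at most $|S|\le\alpha^2/2$ edges uncut. Let $c'$ be another coloring. Independently for each $j\in[k]$, choose a uniformly random anchor $\tau_j$ with $c(\tau_j)=j$. Call $\tau$ *rainbow* if the colors $c'(\tau_1),\dots,c'(\tau_k)$ are distinct.

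Suppose that $\tau$ is rainbow with probability at most $1/2$. Each edge between two anchors lies in $\tau$ with probability $\alpha^{-2}$. So $c'$ leaves at least $\alpha^2/2$ such edges uncut, and it is no better than $c$.

Otherwise, let $b$ be the least number of vertices of $W$ on which $c'$ differs from a relabeling of $c$. A rainbow $\tau$ defines the relabeling $j\mapsto c'(\tau_j)$. So at least $b$ vertices $v\in W$ satisfy $c'(v)=c'(\tau_j)$ for some $j\ne c(v)$. For each of them, $\{v,\tau_j\}$ is an edge of $G_0$ that $c'$ leaves uncut. Each anchor is chosen with probability $1/\alpha$, so $c'$ leaves at least $\alpha b/2$ edges of $G_0$ uncut. On $S$, it saves at most $\Delta b\le\alpha b/2$ edges compared with $c$. Hence $c$ is optimal.

Now include each pair of $W$ in $S$ independently with probability $\theta:=\Delta/(2n)$. We have $\theta=\Omega(1)$ and $\theta\le1/2$. By the Chernoff bound, for large $n$ the maximum degree of $S$ is at most $\Delta-1$ with probability at least $1/2$. So one point $y$ minimizes $F_{G_0\cup S}$ for a family $\mathcal S$ of such sets with total probability at least $2^{-N-1}$.

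For $S\in\mathcal S$, the coloring $c$ stays optimal when one pair $e\subseteq W$ is added or deleted. The value at $y$ equals the cost of $c$ before the change and is at least the cost of $c$ afterward. Therefore $p_e(y)>z_e(c)$ forces $e\notin S$, and $p_e(y)<z_e(c)$ forces $e\in S$. If there are $h$ pairs with $p_e(y)\ne z_e(c)$, then $2^{-N-1}\le(1-\theta)^h$. Hence $h\le(N+1)/\theta$. □

We call the pairs excluded in Lemmas 4 and 5 *exceptional*. They depend on the coloring. However, $T$ is sparse, so a random copy of $T$ contains few of them.

**Proposition 2.** *Fix $\beta\ge3$, let $n\to\infty$, and consider formulations with $N\le nk$. After a relabeling of the vertices, the hypothesis of Proposition 1 holds with $R/L\to0$ and $\xi\to1$ in each of the following situations.*

*(a) For coloring formulations with $k\ge3$ in regime (A) or (B), it holds with $q=k-2$ and $|U|=(1-o(1))n$.*

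*(b) For cut formulations with fixed $k\ge2$, it holds with $q=k-1$ and $|U|=(1-2/\beta+o(1))n$.*

*Proof.* In (a), take $|W|=n-k$ and $L:=\lfloor\sqrt{(n-k)/(2g)}\rfloor$. In (b), take $\alpha:=\lfloor n/(\beta k)\rfloor$, $|W|=n-k\alpha$, and $L:=\lfloor\sqrt{(n-2k\alpha)/(2g)}\rfloor$. Place $U$ inside $W$.

In both situations, $R/L=O(q/\sqrt n)\to0$, the size of $U$ is as stated, and $t=\Theta(n)$ by (3). It remains to obtain $s\log n=o(n)$. For (a) in regime (B), give the anchors distinct colors. Then Lemma 3 gives $s=0$.

For the remaining situations, extend every $c\in\mathcal C$ to $W$. In (b), use each color at least $\alpha$ times on $W\setminus U$. For every coloring of $W$, fix a point $y$ given by Lemma 4 in (a) or Lemma 5 in (b). Let $h$ bound the number of exceptional pairs.

The *type* of a pair is the multiset of its two colors. Suppose that, for every $c\in\mathcal C$ and every type that can be exceptional, at most a fraction $\rho$ of the pairs of $W$ of that type lie in $T$.

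Let $\iota$ be a uniformly random permutation of $W$, and fix $c\in\mathcal C$. Given the coloring $c\circ\iota^{-1}$, the image $\iota(e)$ of a pair $e$ is uniform among the pairs of the same type. So the expected number of $e\in T$ for which $\iota(e)$ is exceptional for $c\circ\iota^{-1}$ is at most $\rho h$. By Markov's inequality and averaging over $\mathcal C$, some $\iota$ makes this number at most $2\rho h$ for at least half of $\mathcal C$. Thus the polynomials $p_{\iota(e)}$ satisfy the hypothesis with $s=2\rho h$.

In (a), only cut pairs are exceptional, and $h=N\le nk$. Put $m_i:=\beta$ for $i\le q$ and $m_{q+1}:=m_{q+2}:=g$. Under $c_\sigma$, color $i$ occurs at most $m_i$ times in each cell. It occurs at least $m_iL^2/2$ times in $U$, because $L\ge2R$ and $\beta\ge2$. For a type $\{i,j\}$ with $i\ne j$, the fraction in question is therefore at most

$$\frac{2\ell\,m_im_j}{m_im_jL^4/4}\le\frac{8q}{L^2}=O(k^2/n).$$

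Hence $s=O(k^3)$, which suffices in regime (A).

In (b), we have $h=O(n)$ and $|T|=\ell g^2=O(n)$. Each type contains at least $\binom\alpha2=\Omega(n^2)$ pairs. Hence $s=O(1)$. □

### 3.3 QUBO formulations

**Theorem 1.** *Let $k=k(n)\ge2$. In regime (A) or (B), every QUBO cut formulation has*

$$N\ge(1-o(1))\,n(k-1),$$

*and every QUBO coloring formulation has $N\ge(1-o(1))\,n(k-2)$.*

*Proof.* We may assume $N\le nk$. In either situation of Proposition 2, inequality (6) gives, for every sufficiently large fixed $\beta$,

$$\liminf_{n\to\infty}\frac N{qn}\ge\Big(1-\frac2\beta\Big)\left[\Big(1-\frac1\beta\Big)(\mathrm e\beta)^{-1/\beta}-\frac1\beta\right].$$

The right-hand side tends to $1$ as $\beta\to\infty$.

Part (a) of Proposition 2 now proves the coloring bound, which is trivial for $k=2$. It also proves the cut bound when $k\to\infty$, because then $(k-2)/(k-1)\to1$. Part (b) proves the cut bound for fixed $k$. Every subsequence of $k(n)$ has a further subsequence that is constant or tends to infinity. So the cut bound holds in general. □

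Together with formulation (1), this gives the following result.

**Corollary 1.** *In regime (A) or (B), the least number of variables in a QUBO cut formulation is $(1-o(1))n(k-1)$.*

**Remark 1.** Affine dependence can be dropped if all cut values of a generic instance must be represented. Let $k=o(\sqrt n)$, and let the weights $w_e$ be linearly independent over $\mathbb Q$. Let $f$ be any quadratic polynomial on $\{0,1\}^N$ whose values include $\sum_ew_ez_e(c)$ for every coloring $c$. Then $N\ge(1-o(1))n(k-1)$.

To see this, choose $\mathbb Q$-linear maps $\lambda_e:\mathbb R\to\mathbb Q$ that send $w_e$ to one and all other weights to zero. Apply $\lambda_e$ to the coefficients of $f$ to obtain $p_e$. If $f(y)$ is the cost of $c$, then $p_e(y)=z_e(c)$ for all $e$. So (6) applies in the value case with $s=0$ and $L=\lfloor\sqrt{n/(2g)}\rfloor$, and we take limits as above.

For larger $k$, we use fewer directions than there are colors.

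**Theorem 2.** *For large $n$ and $3\le k\le n/2$, every weighted QUBO coloring formulation has $\Omega(n\min\{k,\sqrt n\})$ variables. The implied constant is absolute.*

*Proof.* Take $\beta:=4$, $q:=\min\{k-2,\lfloor\sqrt n/48\rfloor\}$, and $L:=\lfloor\sqrt{n/(64q)}\rfloor$. Since $2R\le6\sqrt q\le\sqrt{n/(64q)}$, we have $L\ge2R$. Also, $n/8\le|U|\le n/2$.

Every coloring of $U$ extends to a coloring of $V$ that uses all colors. So Lemma 3 gives the support case with $s=0$. Since $t\ge16$, the bracket in (6) exceeds $1/8$. Hence $N\ge qn/256$. □

### 3.4 Higher-order formulations

The same test colorings determine how many variables higher-order terms can save.

**Theorem 3.** *Let $k\ge3$, and let $r$ be an integer with $1\le r\le\log_2k$. In regime (A) or (B), the least number of variables in a cut formulation of order $2r$ is $\Theta(rnk^{1/r})$. The same holds for coloring formulations, and the implied constants are absolute.*

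*Proof.* First, we prove the lower bound for coloring formulations. Since $rk^{1/r}\le2^{r-1}k^{1/r}\le k$, we may assume $N\le nk$. Apply Proposition 2(a) with $\beta=4$. We have $q\ge k/3$ and $3\mathrm e(4\mathrm e)^{-1/4}>4$. So, for large $n$, inequality (5) gives

$$\sum_{i\le2rt}\binom Ni\ge k^{2t}.$$

The left-hand side is at most $2^N$, so $N\ge2t\log_2k\ge2rt$. It is therefore also at most $(\mathrm eN/(2rt))^{2rt}$. By (3),

$$N\ge\frac{2rt\,k^{1/r}}{\mathrm e}=(1-o(1))\frac{rnk^{1/r}}{4\mathrm e}.$$

For the upper bound, let $b:=\lceil k^{1/r}\rceil$ and identify the colors with $k$ strings in $[b]^r$. Encode digit $i$ of vertex $v$ by one-hot variables $x_{vij}$, $j\in[b]$. Set

$$p_{uv}:=\prod_{i\in[r]}\sum_{j\in[b]}x_{uij}x_{vij}.$$

Let $p_0$ be $n^2$ times the sum of all terms $(\sum_jx_{vij}-1)^2$ and all monomials $\prod_ix_{vij_i}$ for which $(j_1,\dots,j_r)$ is not a color. A point that encodes a coloring has the cost of that coloring. Every other point has value at least $n^2$. This is a weighted cut formulation of order $2r$ with $nrb\le2rnk^{1/r}$ variables. □

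## 4 Smaller Formulations for Large k

The bound $\Omega(nk)$ does not hold for all $k$. We beat it within the following class.

**Definition 2.** An affine QUBO model has *BQO type* if there are sets $S_j\subseteq V$ and distinct variables $x_{vj}$, $v\in S_j$, such that

$$p_{uv}=\sum_{j:\ u,v\in S_j}x_{uj}x_{vj}.\tag{7}$$

The penalty $p_0$ is arbitrary and may involve further variables.

We call the variables with index $j$ a *register*. Its *content* is the set $\{v\in S_j:x_{vj}=1\}$. The one-hot model has $k$ registers, each with $S_j=V$.

### 4.1 A formulation of subquadratic size

There are few large color classes, so each can have a full register. Small classes create few uncut pairs, and we store these pairs individually in short registers. Define

$$b:=\lceil(n/\ln n)^{1/3}\rceil,\qquad K:=\lceil n/b\rceil,\qquad M:=nb.$$

**Lemma 6.** *Form sets $S_1,\dots,S_M$ by including each vertex in each set independently with probability $\theta:=\sqrt{24\ln n/M}$. With probability $1-o(1)$, both of the following hold.*

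*(i) We have $\sum_j|S_j|=O(n^{5/3}\log^{1/3}n)$.*

*(ii) For every graph $H$ on $V$ with maximum degree at most $b$, there is an injective map $f:H\to[M]$ with $e\subseteq S_{f(e)}$ for all $e\in H$.*

*Proof.* The sum in (i) is binomial with mean $n\sqrt{24M\ln n}=\Theta(n^{5/3}\log^{1/3}n)$. So (i) follows from the Chernoff bound.

Let $H$ have maximum degree at most $b$ and $h\ge1$ edges. Then $h\le M/2$. We use Janson's inequality (Alon and Spencer, 2016, Theorem 8.1.1). It states that a random subset with independent elements contains no member of a given set family with probability at most $\exp(-\nu+\delta/2)$. Here, $\nu$ is the expected number of members contained in the subset, and $\delta$ is the expected number of ordered pairs of distinct intersecting members contained in it.

For the edges of $H$, we have $\nu=h\theta^2$ and $\delta\le2hb\theta^3$. Since $b\theta\to0$, a given $S_j$ contains no edge of $H$ with probability at most $\exp(-h\theta^2/2)$.

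If fewer than $h$ sets contain an edge of $H$, then some $M-h\ge M/2$ sets contain none. This has probability at most

$$\binom Mh\exp(-h\theta^2M/4)\le n^{2h}n^{-6h}.$$

There are at most $n^{2h}$ graphs with $h$ edges. So the probability that this happens for some $H$ is at most $\sum_{h\ge1}n^{-2h}=o(1)$. Subgraphs inherit the degree bound, so Hall's theorem gives (ii). □

**Theorem 4.** *For large $n$ and every $2\le k\le n$, there is an affine QUBO model of BQO type with $O(n^{5/3}\log^{1/3}n)$ variables such that*

$$\min_yF_w(y)=\mu_k(w)\qquad\text{for all }w\in[-1,1]^{\binom V2}.$$

*Every minimizer lists an optimal coloring in binary. The coefficients of $p_0$ and the $p_e$ are integers of magnitude polynomial in $n$. Given only $n$ and $k$, a randomized polynomial-time algorithm outputs such a model with probability $1-o(1)$.*

*Proof.* Take the sets of Lemma 6, and put $S_{M+i}:=V$ for $i\in[K]$. Define the $p_e$ by (7). The registers have $\sum_{j\le M}|S_j|+nK=O(n^{5/3}\log^{1/3}n)$ variables.

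For a coloring $c:V\to[k]$, call $(c,x)$ *valid* if the following conditions hold.

1. For every $i\in[K]$, the content of register $M+i$ is $c^{-1}(i)$.
2. Every color greater than $K$ is used at most $b$ times.
3. The nonempty contents of registers $1,\dots,M$ are exactly the uncut pairs with color greater than $K$, each occurring once.

If $(c,x)$ is valid, then $p_e(x)=z_e(c)$ for every pair $e$.

Every coloring has a relabeling that belongs to a valid pair. Indeed, number its classes in order of decreasing size. Each class after the $K$-th has at most $n/K\le b$ vertices. The uncut pairs in these classes form a graph of maximum degree less than $b$, and Lemma 6 assigns them to distinct registers.

It remains to enforce validity by a quadratic penalty. An integer linear equation is enforced by its squared residual. An AND gate $y_3=y_1y_2$ is enforced by the penalty $y_1y_2-2y_1y_3-2y_2y_3+3y_3$ of Rosenberg (1975), and negation is linear. Each such penalty is zero if its constraint holds and at least one otherwise. So a Boolean circuit can be evaluated, and required to accept, with a constant number of variables per gate.

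Store every $c(v)$ in binary. For $j\in[M]$, introduce bits $\eta_j$, $x'_{vj}$, and $x''_{vj}$ for $v\in S_j$. Also introduce two numbers $a'_j,a''_j$, each with $\lceil\log_2(n+1)\rceil$ bits. Impose

$$x_{vj}=x'_{vj}+x''_{vj},\qquad\sum_{v}x'_{vj}=\sum_{v}x''_{vj}=\eta_j,\qquad a'_j=\sum_{v}v\,x'_{vj},\qquad a''_j=\sum_{v}v\,x''_{vj}.$$

These equations allow exactly two possibilities. Either register $j$ is empty and $(a'_j,a''_j)=(0,0)$, or its content is a pair that $(a'_j,a''_j)$ lists in either order.

A circuit now performs the following steps.

- It checks that $c(v)\in[k]$ for every $v$. It computes the bit $\zeta_v$ indicating $c(v)\le K$, and the number $\bar c(v):=\zeta_vc(v)$.
- It sorts the vertices by color into a list $v_1,\dots,v_n$. It rejects if $c(v_i)=c(v_{i+b})>K$ for some $i$. This enforces condition 2.
- For each $i\in[n]$ and $d\in[b]$, it writes $(v_i,v_{i+d})$ if $i+d\le n$ and $c(v_i)=c(v_{i+d})>K$. Otherwise it writes $(0,0)$. It sorts these $M$ entries, sorts the $M$ entries $(a'_j,a''_j)$, and checks that the two lists agree. This enforces condition 3.

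Condition 1 is enforced by the equations $\sum_ix_{v,M+i}=\zeta_v$ and $\sum_ii\,x_{v,M+i}=\bar c(v)$.

The network of Batcher (1968) sorts $M$ records with $O(M\log^2M)$ comparators. Our records have $O(\log n)$ bits, so the circuit has $O(M\log^3n)=o(n^{5/3})$ gates. The total number of variables is therefore as claimed.

Let $p_0$ be $n^4$ times the sum of all penalties. The auxiliary variables can be chosen to make $p_0$ zero exactly when $(c,x)$ is valid. If $p_0(y)\ne0$, then

$$F_w(y)\ge n^4-\binom n2(M+K)>\binom n2\ge\mu_k(w).$$

Hence every minimizer is valid and encodes an optimal coloring. The bounds on the coefficients and the running time follow directly from the construction. □

For $k=n$ and weights of both signs, $\mu_k$ is the clique partitioning problem. It includes correlation clustering and modularity maximization, and its one-hot formulation has $n^2$ variables.

**Corollary 2.** *The least number of variables in an affine QUBO model with $\min_yF_w(y)=\mu_n(w)$ for all $w\in[-1,1]^{\binom V2}$ is $\Omega(n^{3/2})$ and $O(n^{5/3}\log^{1/3}n)$.*

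*Proof.* The upper bound is Theorem 4. For the lower bound, fix a coloring $c$. Give weight $1/2$ to its cut pairs and $-1/2$ to its uncut pairs, and let $y$ minimize $F_w$. The coloring $c$ is optimal, and it stays optimal when one weight changes by $\pm1/2$. Hence $p_e(y)=z_e(c)$ for all $e$. Now apply (6) with the parameters in the proof of Theorem 2. □

### 4.2 Optimality of the exponent for BQO type

**Theorem 5.** *Let $2\le k<n$ and $n':=n-k$. For every integer $\kappa\in[k]$, a coloring formulation of BQO type satisfies*

$$N\ge\frac{(n'-1)\,\kappa}{\big(1+2\kappa^{3/4}/\sqrt{n'}\big)^2}.$$

*In particular, $N\ge(1-o(1))nk$ if $k=o(n^{2/3})$, and $N=\Omega(n\min\{k,n^{2/3}\})$ if $k\le n/2$.*

*Proof.* The $p_e$ are nonnegative. So is $p_0$, as the empty graph shows. Hence, for $w\ge0$, whether $F_w(y)$ vanishes depends only on the support of $w$. The formulation is therefore weighted.

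Give $k$ vertices distinct colors. Color the set $W$ of the other $n'$ vertices independently and uniformly from $[\kappa]$. At the point given by Lemma 3, the content of each register has one color, and each uncut pair lies in some content. Let $Y_{ji}$ count the vertices of color $i$ in $S_j\cap W$. Counting uncut pairs in $W$ and taking expectations gives

$$\frac1\kappa\binom{n'}2\le\sum_j\mathbb E\max_i\binom{Y_{ji}}2.\tag{8}$$

Fix $j$. Each $Y_{ji}$ is binomial with mean $\lambda:=|S_j\cap W|/\kappa\le n'/\kappa$. We claim that

$$\mathbb E\max_i\binom{Y_{ji}}2\le\frac\lambda2\Big(\sqrt{n'/\kappa}+2\kappa^{1/4}\Big)^2.\tag{9}$$

First, suppose $\lambda\le1$. We have $\binom Y2^2=\binom Y2+6\binom Y3+6\binom Y4$ and $\mathbb E\binom{Y_{ji}}r\le\lambda^r/r!$. Thus $\mathbb E\binom{Y_{ji}}2^2\le7\lambda^2/4$. The expected maximum is at most the square root of the sum of these second moments. This is at most $2\lambda\sqrt\kappa$, which gives (9).

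Now suppose $\lambda>1$, and put $Z:=\max_i|Y_{ji}-\lambda|$. The fourth central moment of $Y_{ji}$ is at most $\lambda+3\lambda^2$. So $\mathbb EZ^4\le4\kappa\lambda^2$, and

$$\mathbb E\max_i\binom{Y_{ji}}2\le\frac12\,\mathbb E(\lambda+Z)^2\le\frac12\Big(\lambda+(4\kappa)^{1/4}\sqrt\lambda\Big)^2.$$

Here, the second inequality holds by Minkowski's inequality and $(\mathbb EZ^2)^{1/2}\le(\mathbb EZ^4)^{1/4}$. This again gives (9).

Substitute (9) into (8) and use $\sum_j|S_j|\le N$ to obtain the stated bound. The last two claims follow with $\kappa=k$ and $\kappa=\min\{k,\lfloor n'^{2/3}\rfloor\}$, respectively. □

## 5 Conclusion

We showed that R-QUBO has an asymptotically optimal number of variables among affine QUBO formulations of max $k$-cut when $k^3\log n=o(n)$. For weighted formulations, this holds whenever $k=o(\sqrt n)$. In these regimes, detecting colorability by zero energy needs at least $(1-o(1))n(k-2)$ variables, and we determined the savings available from even orders up to $2\log_2k$. For $k\ge n^{2/3+\varepsilon}$, our formulation improves on one-hot encoding by a polynomial factor. This gain is asymptotic, and we have not evaluated it on solvers.

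Two gaps remain. For weighted affine QUBO formulations and the worst $k$, the optimal size lies between $\Omega(n^{3/2})$ and $O(n^{5/3}\log^{1/3}n)$. We proved that $5/3$ is the correct exponent only for BQO type. We also do not know whether Theorem 1 holds for all $k=o(\sqrt n)$ when exactness is required only on unweighted graphs.
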